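# Limits of Vector Approximate Survey Propagation and Its State Evolution on Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector Approximate Survey Propagation (VASP) was proposed for detecting discrete signals through correlated matrices. Its heuristic state evolution (SE) depends on the matrix only through its spectrum. We study both for BPSK signals on Kronecker-correlated Gaussian channels with $\alpha$ measurements per symbol, in the large system limit.

First, take the correlation $\rho^{|i-j|}$ on which VASP was tested, with $\alpha>1$ and $\rho\ge1/2$. Run VASP undamped for a fixed number of iterations, with matched noise variance, Parisi parameter $L\ge1$, and inadmissible precisions clipped. We prove that its high-SNR error exponent equals that of zero forcing. A quadratic-time detector attains the optimal exponent, which is 5.6 dB better at $\alpha=2$, $\rho=0.8$. For $\rho>1/2$, the SE predicts an exponent that no detector attains.

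Second, for $\alpha\le0.42$ the SE from an uninformative start predicts a mean squared error above $0.42$ at every noise level. For the correlation $\exp(-(i-j)^2/\ell^2)$ with $\ell$ large, our detector drives the error to zero with the noise once $\alpha\ge C\ell^{-2/3}$. It tolerates noise variance $\exp(-C\ell^{2/3})$. At this operating point, both $\alpha$ and the SNR in decibels are optimal up to constant factors.

## I. Introduction

Approximate Message Passing (AMP) [1] is valued because a scalar recursion, the SE, predicts its error at every iteration. Orthogonal and Vector AMP [2], [3] carry this property over to rotationally invariant matrices, where the SE involves only the limiting spectrum. Spectral descriptions extend to many structured matrices whose columns are nearly uncorrelated [4].

Chen, Zhang and Zhu [5] combined Vector AMP with survey propagation to obtain VASP; a $K$-step version followed in [6]. They gave a heuristic spectral SE and tested the algorithm on Kronecker-correlated MIMO channels, where they found it robust to correlation. These channels lie outside [2]–[4], because neighbouring columns stay correlated as the dimension grows.

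The closest earlier work is by Hatabu, Takeda and Kabashima [7]. Using the replica method and numerics, they found that the Kronecker channel differs from its rotationally invariant counterpart, and they proposed a detector that uses the chain structure. Expectation propagation with one variance per coordinate, which VASP resembles, is used in [8]. It is analysed under freeness assumptions in [9] and for variance-profile matrices in [10]. Efficient detection at the maximum-likelihood threshold is treated for i.i.d. channels in [11]. We know of no earlier rigorous bound on the distance of VASP, or of its SE, from the optimum on a Kronecker channel.

In this paper we consider
$$
\boldsymbol y=\boldsymbol H\boldsymbol x_0+\boldsymbol w,\qquad \boldsymbol H=\boldsymbol W\boldsymbol R^{1/2}. \tag{1}
$$
Here $\boldsymbol x_0$ is uniform on $\{\pm1\}^N$, $\boldsymbol W\in\mathbb R^{M\times N}$ has i.i.d. $\mathsf N(0,1/N)$ entries, and $\boldsymbol w\sim\mathsf N(\boldsymbol 0,\nu\boldsymbol I)$. The three are independent, and $M/N=\alpha$. The matrix $\boldsymbol R$ is symmetric Toeplitz with unit diagonal, an absolutely summable correlation sequence, and symbol $S(\omega)\ge0$. Detectors know $\boldsymbol H$, $\boldsymbol R$ and $\nu$. The *exponential model* of [5] has $R_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$.

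Let $\mathsf{MSE}=\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x_0\|^2/N$. Adapting Verdú's notion [12], we say that a detector has *efficiency* in $[\eta_1,\eta_2]$ if, as $\nu\to0$,
$$
\mathrm e^{-\alpha(\eta_2+o(1))/(2\nu)}\le\liminf_N\mathsf{MSE}\le\limsup_N\mathsf{MSE}\le \mathrm e^{-\alpha(\eta_1-o(1))/(2\nu)} .
$$
Efficiency $1$ is that of an interference-free channel, and a ratio of efficiencies is an SNR gap. For the exponential model with $\alpha>1$, put
$$
\eta_{\mathsf z}=\Big(1-\frac1\alpha\Big)\frac{1-\rho^2}{1+\rho^2},\qquad \eta_*=\min\{1,\,2(1-\rho)\}.
$$
The first is the efficiency of zero forcing. We make two contributions.

(i) *The gap in the exponential model.* For $\rho\ge1/2$, VASP as specified in Section II has efficiency exactly $\eta_{\mathsf z}$ (Proposition 1). Its SE predicts efficiency $1$ from the second iteration on (Proposition 2). The best possible efficiency is $\eta_*$, and it is attained in $O(N^2)$ operations (Proposition 4). VASP can therefore be improved by exactly the factor
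$$
\frac{\eta_*}{\eta_{\mathsf z}}=\frac{\alpha}{\alpha-1}\cdot\frac{2(1+\rho^2)}{1+\rho},
$$
which is unbounded as $\alpha\downarrow1$. We also obtain two-sided bounds for a range of $\rho<1/2$. At the default ratio $\alpha=2$ of [5], the results are as follows.

| $\rho$ | SE | Optimum | VASP | Loss of VASP |
|---|---|---|---|---|
| 0.4 | 1 | 1 | 0.362 to 0.403 | 3.9 to 4.5 dB |
| 0.6 | 1 | 0.8 | 0.235 | 5.3 dB |
| 0.8 | 1 | 0.4 | 0.110 | 5.6 dB |

(ii) *Correlation can remove the measurement barrier.* The SE never predicts recovery when $\alpha\le0.42$, whatever the spectrum and the postulated model (Proposition 2). Yet sufficiently smooth correlation permits quadratic-time recovery at arbitrarily small $\alpha$, within a constant factor of the Shannon limit (Proposition 5 and Corollary 1). Gains of this kind are known for designed systems with unequal powers [13] or spatial coupling [14]. Here all symbols have equal power and the channel is stationary.

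Section II restates VASP for (1), and Section III bounds its efficiency. Section IV analyses the SE. Section V constructs the better detector, and Section VI concludes. We write $\boldsymbol A=\boldsymbol H^{\mathsf T}\boldsymbol H$ and $\|\boldsymbol e\|_R^2=\boldsymbol e^{\mathsf T}\boldsymbol R\boldsymbol e$. The diagonal matrix built from a vector is $\mathsf D(\cdot)$, and $Q$ is the Gaussian tail function. The matrix $\boldsymbol R_K$ keeps the entries of $\boldsymbol R$ with $|i-j|\le K$. "With high probability" refers to $N\to\infty$.

## II. Reformulation of VASP for the Gaussian Channel

### A. The Updates

We use the MAP form of [5, Algo. 1], with the BPSK prior and the matched Gaussian likelihood. Its Lines 5–9 then return mean $\boldsymbol y$ and variances $\nu$ for every input, so only the messages on the signal side matter.

Site $i$ holds two precisions $p_i,p_{0,i}$ and a linear coefficient $h_i$. In the notation of [5], these are $1/v^+_{\mathsf x}$, $1/v^+_{\mathsf x,0}$ and $\mu^+_{\mathsf x}/v^+_{\mathsf x}$. Put $P_i=\nu p_i$. By the Schur complement formula, Lines 10–18 read
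$$
\hat{\boldsymbol x}=(\mathsf D(\boldsymbol P)+\boldsymbol A)^{-1}(\nu\boldsymbol h+\boldsymbol H^{\mathsf T}\boldsymbol y), \tag{2}
$$
$$
\Gamma_i=\min_{\boldsymbol f:\,f_i=1}\Big\{\boldsymbol f^{\mathsf T}\boldsymbol A\boldsymbol f+\sum_{j\ne i}P_jf_j^2\Big\},\qquad v_i=\frac{\nu}{\Gamma_i}, \tag{3}
$$
$$
\mu_i=\hat x_i+\frac{(\boldsymbol H^{\mathsf T}\boldsymbol y-\boldsymbol A\hat{\boldsymbol x})_i}{\Gamma_i}. \tag{4}
$$
The variance $v_{0,i}$ is given by (3) with $\boldsymbol p_0$ in place of $\boldsymbol p$, and $v_{1,i}=(v_i-v_{0,i})/L$.

At each site, the denoiser forms the probability density
$$
\pi(t)\propto\mathsf N[t|\mu,v_1]\,\mathrm e^{-L(|t|-1)^2/(2v_0)}
$$
and returns
$$
m=\int\operatorname{sgn}(t)\,\pi(t)\,\mathsf dt,\qquad \hat v_0=2v_0\pi(0),\qquad \hat v=\hat v_0+L(1-m^2).
$$
The new site messages are
$$
p=\max\Big\{\frac1{\hat v}-\frac1v,\,0\Big\},\quad p_0=\max\Big\{\frac1{\hat v_0}-\frac1{v_0},\,p\Big\},\quad h=\Big(p+\frac1v\Big)m-\frac\mu v. \tag{5}
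$$

The two maxima are our only change to the printed algorithm. They have no effect when the printed values satisfy $0\le p\le p_0$. For $\alpha>1$ they guarantee, through (3), that $0<v_0\le v$, so that $\pi$ is defined. If $v_1=0$, we take $m=\operatorname{sgn}\mu$ and $p=p_0=\infty$, which pins $\hat x_i$ to $m_i$.

We start from $\boldsymbol h=\boldsymbol 0$ and constant precisions $0<p\le p_0$ that do not depend on $\nu$ or $N$. The output is $\boldsymbol m$ after $T$ iterations.

### B. The Denoiser at High SNR

**Lemma 1.** If $L\ge1$, then $m$ has the sign of $\mu$, and
$$
|m-\operatorname{sgn}\mu|\le4\mathrm e^{-|\mu|/v},\qquad \hat v\le(8L+4v/|\mu|)\,\mathrm e^{-|\mu|/v}.
$$

*Proof.* By symmetry, take $\mu>0$. Then $\pi(t)>\pi(-t)$ for $t>0$, so $m>0$. On the half-line with sign $s$, up to a factor common to both half-lines,
$$
\pi(t)\propto \mathrm e^{-L(\mu-s)^2/(2v)}\,\mathsf N[t|t_s,v_0v_1/v],\qquad t_s=(v_0\mu+sLv_1)/v .
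$$
Since $t_+>0$, the negative half-line has mass at most $2\mathrm e^{-2L\mu/v}$. This bounds $1-m$ and gives $1-m^2\le8\mathrm e^{-\mu/v}$.

Let $z=t_+/\sqrt{v_0v_1/v}$. The arithmetic–geometric mean inequality gives $z^2\ge4L\mu/v$. Hence
$$
\pi(0)\le\frac2{t_+}\cdot\frac{z\mathrm e^{-z^2/2}}{\sqrt{2\pi}}\le\frac{2}{t_+}\mathrm e^{-z^2/4}\le\frac{2v}{v_0\mu}\mathrm e^{-\mu/v},
$$
which bounds $\hat v_0$. ∎

## III. The Efficiency of VASP

**Proposition 1.** Consider the exponential model with $\alpha>1$. Fix $L\ge1$ and $T\ge1$, and run VASP as in Section II. Its efficiency is at least $\eta_{\mathsf z}$. If $(1+\rho)(1-2\rho)<\eta_{\mathsf z}$, its efficiency is at most
$$
\eta_{\mathsf z}+(1-2\rho)_+^2 .
$$
In particular, it equals $\eta_{\mathsf z}$ for every $\rho\ge1/2$.

At high SNR, VASP acts locally like parallel cancellation of hard decisions. One initial error then bounces back and forth across a sign change of the signal. Oscillation in parallel cancellation is a familiar effect [15]. The difficulty is to show that it survives the global matrix inversions, although the oscillating sites can be far rarer than the other unreliable ones.

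**Conventions.** We fix a small $\nu$ and let $N\to\infty$. The constants $c,C>0$ do not depend on $\nu$ or $N$. We write $U\lesssim U'$ if $U\le \mathrm e^{o(1/\nu)}U'$ for all large $N$. Put
$$
\gamma=\alpha\eta_{\mathsf z},\qquad \varepsilon=\mathrm e^{-\gamma/(2\nu)},\qquad \delta=\nu^{1/4},\qquad K=\lceil\nu^{-2}\rceil .
$$
The zero-forcing noise is $\boldsymbol\zeta=\boldsymbol A^{-1}\boldsymbol H^{\mathsf T}\boldsymbol w$, and the matched-filter noise is $\boldsymbol n=\boldsymbol H^{\mathsf T}\boldsymbol w/\alpha$.

We condition on a matrix $\boldsymbol H$ with properties (H1)–(H3) of Appendix A. The matrix $\boldsymbol R^{-1}$ is tridiagonal, with interior rows $(-\rho,\,1+\rho^2,\,-\rho)/(1-\rho^2)$ and smaller diagonal entries at the two ends. So (3) gives, at every iteration,
$$
\gamma-o(1)\le1/(\boldsymbol A^{-1})_{ii}\le\Gamma_i\le A_{ii}\le C .
$$
Let $\kappa_i=1/(1+P_i)$, where $P_i$ is produced by (5) from $\mu_i$. Since $P_i+\Gamma_i\ge\nu/\hat v_i$, Lemma 1 yields
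$$
\kappa_i+|m_i-\operatorname{sgn}\mu_i|\le(C/\nu)\,\mathrm e^{-\Gamma_i|\mu_i|/\nu}. \tag{6}
$$
When $|\mu_i|<v_i$, this bound is trivial.

### A. Errors Remain Rare

**(S1) The noise and the first iteration.** Let $\varphi(t)=\mathrm e^{-\gamma(1-|t|)/\nu}$. The coordinates of $\boldsymbol\zeta$ and $\boldsymbol n$ are centred Gaussians of variance at most $\nu/\gamma+o(1)$. Therefore $\mathbb E\varphi(\zeta_i)$ and $\mathbb E\varphi(n_i)$ are at most $2\varepsilon+o(1)$.

Both covariance matrices have bounded norm. By the Gaussian Poincaré inequality, the sum below has variance $O(N)$ at fixed $\nu$. With high probability,
$$
\sum_i\big(\varphi(\zeta_i)+\varphi(n_i)\big)\le5\varepsilon N. \tag{7}
$$
We also use the bound $(1+t^2)\mathbb 1\{|t|>1-2\delta\}\lesssim\varphi(t)$.

Write the cavity means at iteration $t$ as
$$
\boldsymbol\mu^t=\boldsymbol x_0+\boldsymbol\xi^t+\boldsymbol r^t,\qquad \boldsymbol\xi^1=\boldsymbol\zeta,\quad \boldsymbol\xi^t=\boldsymbol n\ \ (t\ge2).
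$$
Initially $P_i=O(\nu)$. So (2)–(4) give $\boldsymbol r^1=\boldsymbol B(\boldsymbol x_0+\boldsymbol\zeta)$, where $\boldsymbol B$ depends only on $\boldsymbol H$ and $\|\boldsymbol B\|\le C\nu$. Each $r_i^1$ is thus sub-Gaussian with variance proxy $C\nu^2$. The left side of
$$
\sum_i\big(1+(r_i^1)^2\big)\mathbb 1\{|r_i^1|>\delta\}\le\varepsilon^2N \tag{8}
$$
has expectation at most $CN\mathrm e^{-c\nu^{-3/2}}$. By Markov's inequality, (8) holds with probability at least $1-\varepsilon^2$.

In (S2), (S3) and (S5) we work on the event that (7) and (8) hold.

**(S2) Induction over the iterations.** We claim that, for $t\le T$,
$$
\sum_i(r_i^t)^2\,\mathbb 1\{|r_i^t|>\delta\}\lesssim\varepsilon N. \tag{9}
$$
Assume (9) at iteration $t$ and drop the index. Call $i$ *bad* if $|r_i|>\delta$ or $|\xi_i|>1-2\delta$. By (7) and (9), the sum of $1+\mu_i^2$ over bad sites is $\lesssim\varepsilon N$. At any other site, $\operatorname{sgn}\mu_i=x_{0,i}$, $|\mu_i|\le2$, and the right side of (6) is $\lesssim\varphi(\xi_i)$. Using also $\kappa_i\le1$, we obtain
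$$
\|\boldsymbol m-\boldsymbol x_0\|_1+\sum_i\kappa_i(1+\mu_i^2+n_i^2)\lesssim\varepsilon N. \tag{10}
$$

Let $\hat{\boldsymbol x}$ be the next linear estimate, and put $\boldsymbol d=\hat{\boldsymbol x}-\boldsymbol m$ and $\boldsymbol u=\hat{\boldsymbol x}-\boldsymbol x_0$. By (2) and (5),
$$
P_id_i+(\boldsymbol A\boldsymbol u)_i=\alpha n_i+\Gamma_i(m_i-\mu_i). \tag{11}
$$
Substitute $\boldsymbol u=\boldsymbol d+\boldsymbol m-\boldsymbol x_0$ and take the inner product with $\boldsymbol d$. We have $\mathsf D(\boldsymbol P)+\boldsymbol A\succeq c\,\mathsf D(\boldsymbol 1+\boldsymbol P)$. Hence Cauchy–Schwarz and (10) give $\sum_i(1+P_i)d_i^2\lesssim\varepsilon N$. A second use of Cauchy–Schwarz, with $\sum_i\kappa_i\lesssim\varepsilon N$, bounds $\|\boldsymbol d\|_1$. Thus
$$
\|\boldsymbol u\|^2+\|\boldsymbol u\|_1\lesssim\varepsilon N. \tag{12}
$$

Let $\Gamma_i'$ be the next value of (3). Its Schur complement form and the same matrix inequality give
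$$
0\le A_{ii}-\Gamma_i'\le C\sum_jA_{ij}^2\kappa_j . \tag{13}
$$
These differences are bounded, and their sum over $i$ is $\lesssim\varepsilon N$. By (4),
$$
r_i^{t+1}=u_i-(\boldsymbol A\boldsymbol u)_i/\Gamma_i'+n_i(\alpha/\Gamma_i'-1).
$$
Now (7), (12), (13) and (H2) give $\|\boldsymbol r^{t+1}\|^2\lesssim\varepsilon N$, which proves (9).

By (10) at $t=T$, the MSE is $\lesssim\varepsilon$. So the efficiency is at least $\eta_{\mathsf z}$.

### B. Some Errors Are Never Corrected

**(S3) Long-range effects reach very few sites.** Call $j$ *exceptional* if $|r_j^1|>\delta$, or if at some iteration
$$
|((\boldsymbol A-\alpha\boldsymbol R_K)\boldsymbol u)_j|>\delta\quad\text{or}\quad|u_j|>1/\varepsilon .
$$
We show that there are $\lesssim\varepsilon^2N$ exceptional sites.

Choose a deterministic $\varepsilon'=\mathrm e^{o(1/\nu)}\varepsilon$ so that the left sides of (10) and (12) are at most $\varepsilon'N$. Sort the entries of $\boldsymbol u$ by magnitude into blocks of size $k=\lceil\varepsilon'N\rceil$. The Euclidean norms of the blocks add up to at most
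$$
\|\boldsymbol u\|+\|\boldsymbol u\|_1/\sqrt k\le2\sqrt{\varepsilon'N}.
$$
By (H3), the $k$ largest entries of $(\boldsymbol A-\alpha\boldsymbol R)\boldsymbol u$ have squared norm at most $C\varepsilon'^2\log(1/\varepsilon')N$. So $\lesssim\varepsilon^2N$ of them exceed $\delta/2$. This number is below $k$, so no other entry exceeds $\delta/2$.

The term $\alpha(\boldsymbol R-\boldsymbol R_K)\boldsymbol u$ is handled by (12) and $\|\boldsymbol R-\boldsymbol R_K\|\le C\rho^K\le\varepsilon$. The other two conditions are handled by (8) and (12).

**(S4) Traps and their probability.** Assume $(1+\rho)(1-2\rho)<\eta_{\mathsf z}$, which forces $\rho>0$. Choose $b_0$ slightly above $\eta_{\mathsf z}$ and $b_1$ slightly above $(1-2\rho)_+$. We can arrange that $b_0,b_1<1$ and
$$
b_0-\rho b_1>1-2\rho,\qquad \frac{b_0}{\eta_{\mathsf z}}\frac{\rho}{1+\rho^2}+b_1<1,\qquad \eta':=\frac{b_0^2}{\eta_{\mathsf z}}+b_1^2<2\eta_{\mathsf z}. \tag{14}
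$$
Fix $K_0$ with $(1+\frac2{1-\rho})\rho^{K_0}\le\frac12$.

Take a site at distance more than $3TK^2$ from both ends, and relabel it as $0$. Let $\boldsymbol\iota_j$ denote the coordinate vectors, and consider the noise shift
$$
\boldsymbol w^*=\boldsymbol H(-\alpha b_0\boldsymbol A^{-1}\boldsymbol\iota_0+b_1\boldsymbol\iota_1).
$$
By (H2), $\|\boldsymbol w^*\|^2=\alpha\eta'+o(1)$. Up to $o(1)$, the shift moves $\boldsymbol\zeta$ and $\boldsymbol n$ by
$$
\boldsymbol\zeta^*=\frac{b_0}{\eta_{\mathsf z}}\Big(-\boldsymbol\iota_0+\frac{\rho(\boldsymbol\iota_{-1}+\boldsymbol\iota_1)}{1+\rho^2}\Big)+b_1\boldsymbol\iota_1,\qquad n_j^*=b_1\rho^{|j-1|}-b_0\mathbb 1\{j=0\}.
$$
Call the site a *trap* if both of the following hold:

- $x_{0,j}=+1$ for $-2K_0\le j\le0$, and $x_{0,j}=-1$ for $1\le j\le2K_0+1$;
- $|\zeta_j-\zeta_j^*|\le2\delta$ and $|n_j-n_j^*|\le2\delta$ throughout the window $|j|\le3TK^2$.

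Let $\mathcal C$ be the symmetric set of noise vectors with $|\zeta_j|,|n_j|\le\delta$ throughout the window. A union bound gives $\Pr(\boldsymbol w\in\mathcal C)\ge1-CK^2\mathrm e^{-c/\sqrt\nu}\ge1/2$. By symmetry,
$$
\Pr(\boldsymbol w\in\boldsymbol w^*+\mathcal C)=\mathrm e^{-\|\boldsymbol w^*\|^2/(2\nu)}\,\mathbb E\big[\mathbb 1_{\mathcal C}\cosh(\boldsymbol w^{\mathsf T}\boldsymbol w^*/\nu)\big].
$$
So the site is a trap with probability at least $c\,\mathrm e^{-\alpha\eta'/(2\nu)}$.

**(S5) Dynamics inside a trap.** We first describe an ideal dynamics. For a finite set $F$ of wrong decisions, define
$$
\bar\mu_j(F)=x_{0,j}+n_j^*+2\sum_{k\in F\setminus\{j\}}\rho^{|j-k|}x_{0,k}. \tag{15}
$$
Set $F_1=\{0\}$ and $F_{t+1}=\{j:x_{0,j}\bar\mu_j(F_t)<0\}$.

Let $I_-=[-K_0,0]$ and $I_+=[1,K_0+1]$. By avoiding finitely many values of $b_1$, we may assume that $\bar\mu_j(F)\ne0$ whenever $j$ and $F$ lie in $I_-\cup I_+$.

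Suppose $0\in F_t\subset I_-$. Then:

- For $-2K_0\le j\le0$, the sum in (15) has the sign of $x_{0,j}$. Hence $x_{0,j}\bar\mu_j\ge1-|n_j^*|>0$.
- For $j<-2K_0$ or $j>K_0+1$, the choice of $K_0$ gives $x_{0,j}\bar\mu_j\ge1/2$.
- For $j=1$, we have $x_{0,1}\bar\mu_1\le1-b_1-2\rho<0$.

Thus $1\in F_{t+1}\subset I_+$. The mirror argument applies when $1\in F_t\subset I_+$. It gives $0\in F_{t+1}\subset I_-$, since $x_{0,0}\bar\mu_0\le1-b_0+\rho b_1-2\rho<0$ by (14). So every $F_t$ contains $0$ or $1$, and all $|\bar\mu_j(F_t)|$ lie in a fixed interval $[c,C]$.

Now suppose that the window of the trap contains no exceptional site. We show that VASP follows the ideal dynamics. In this step, $o(1)$ refers to $N\to\infty$ followed by $\nu\to0$.

The induction hypothesis is that, on some interval $|j|\le J$, the signs of $\boldsymbol\mu^t$ are wrong exactly on $F_t$, and $c\le|\mu_j^t|\le C$. For $t=1$ it holds on the whole window, by (14) and $b_0>\eta_{\mathsf z}$.

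Under the hypothesis, (6) shows that $\kappa_j$ and $|m_j-\operatorname{sgn}\mu_j^t|$ are at most $\mathrm e^{-c/\nu}$ for $|j|\le J$. Let $D(J')=\max_{|j|\le J'}|d_j|$. Since no site is exceptional, $D(J)\le2+1/\varepsilon$, and (11) gives
$$
D(J'-K)\le C\mathrm e^{-c/\nu}\big(1+D(J')\big)\qquad(K\le J'\le J).
$$
Applying this $K$ times yields $D(J-K^2)=o(1)$.

Take $|j|\le J-K^2-K$. In (13), use
$$
A_{jk}^2\le2\alpha^2\rho^{2|j-k|}+2(\boldsymbol A-\alpha\boldsymbol R)_{jk}^2 .
$$
The first term contributes $o(1)$, because $\kappa_k\le \mathrm e^{-c/\nu}$ within distance $K$ of $j$. The second contributes at most $C\varepsilon'\log(1/\varepsilon')$ by (H3), because $0\le\kappa_k\le1$ and $\sum_k\kappa_k\le\varepsilon'N$. Hence $\Gamma_j'=\alpha+o(1)$, and (4) becomes
$$
\mu_j^{t+1}=\hat x_j+n_j-(\boldsymbol R_K\boldsymbol u)_j+o(1)=\bar\mu_j(F_t)+o(1).
$$
The hypothesis therefore holds at $t+1$, with $J$ reduced by at most $2K^2$. After $T$ iterations, the output has the wrong sign at site $0$ or site $1$.

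**(S6) Counting.** By (S3), the number of windows that contain an exceptional site is $\lesssim\varepsilon^2N$. The event in (S1) fails with probability at most $\varepsilon^2+o(1)$. Each wrong sign adds at least $1$ to the squared error and is counted for at most two traps. Hence
$$
\liminf_N\mathsf{MSE}\ge c\,\mathrm e^{-\alpha\eta'/(2\nu)}-\mathrm e^{o(1/\nu)}\varepsilon^2 .
$$
The first term dominates, because $\eta'<2\eta_{\mathsf z}$. Letting $b_0\downarrow\eta_{\mathsf z}$ and $b_1\downarrow(1-2\rho)_+$ proves Proposition 1. ∎

The denoiser entered only through (6) and the sign of $m$. The result therefore also holds for undamped expectation propagation with $m=\tanh(\mu/v)$, $\hat v=1-m^2$, and the same rule for $p$ and $h$.

## IV. State Evolution of VASP

### A. The SE in Scalar Form

Let $X$ be a uniform sign. Any square-integrable variable can be written as $DX$ plus a noise that is uncorrelated with $X$ and has second moment $F$. We call $(D,F)$ its *parameters* and $D^2/F$ its *SNR*, with $0/0=0$. The SE [5, Algo. 2] alternates two steps.

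*Linear step (Lines 14–21).* Let $r'=\hat D_{2\mathsf x}X+\hat F_{2\mathsf x}^{1/2}\xi'$. Let $\lambda$ follow the limiting spectral law of $\boldsymbol A$, and let $\xi',\xi''$ be standard Gaussian, all independent of each other and of $X$. Put
$$
\hat X=\frac{r'+\lambda\hat D_{2\mathsf z}X+(\lambda\hat F_{2\mathsf z})^{1/2}\xi''}{p+\lambda/v_{\mathsf z}^-},\qquad G=\mathbb E\frac1{p+\lambda/v_{\mathsf z}^-},\qquad \frac1v=\frac1G-p .
$$
Then $(\hat D_{1\mathsf x},\hat F_{1\mathsf x})$ are the parameters of $r=\hat X/G-r'$. The definition of $G$ gives $\mathbb E[r\xi']=0$.

*Denoising step (Lines 22–31).* Now let $r=\hat D_{1\mathsf x}X+\hat F_{1\mathsf x}^{1/2}\xi$ with $\xi$ standard Gaussian, and let $m$ be the denoiser output at $\mu=vr$. For every postulated prior, $\hat v=\partial m/\partial r$ by [5, Tab. II, Lines 15–18]. Put $\bar v=\mathbb E\hat v$ and $p=1/\bar v-1/v$. Then $(\hat D_{2\mathsf x},\hat F_{2\mathsf x})$ are the parameters of $r'=m/\bar v-r$. Stein's lemma gives $\mathbb E[r'\xi]=0$.

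The predicted MSE is $\mathbb E(m-X)^2$.

### B. What the SE Predicts

**Proposition 2.**

(a) Consider the exponential model with $\alpha>1$ and $L\ge1$, with the denoiser, clipping and initialization of Section II. For every fixed $T\ge2$, the SE predicts efficiency $1$.

(b) Let $\alpha\le0.42$, and start from $\hat D_{2\mathsf x}=0$. Take any spectrum, noise level, postulated model and $L$. As long as the printed recursion is well defined (finite expectations, nonzero denominators, nonnegative $\hat F$), it predicts an MSE above $0.42$.

Part (b) follows the optimality argument for orthogonal AMP in [2]. We include it as the benchmark for Section V-C.

*Proof.* (a) Here $v_{\mathsf z}^-=\nu$ and $\hat D_{2\mathsf z}=\hat F_{2\mathsf z}=1/\nu$. Also $\lambda\in[c,C]$ and $\mathbb E\lambda=\alpha$. Let $P=\nu p$, $\mu^+=r'/p$, and
$$
\psi=\frac{\lambda/(P+\lambda)}{\mathbb E[\lambda/(P+\lambda)]}.
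$$
The linear step gives $vr=X+(1-\psi)(\mu^+-X)+\psi\sqrt{\nu/\lambda}\,\xi''$. So the denoiser receives $\mu=X+\sigma\xi$, where
$$
\sigma^2=\mathbb E(1-\psi)^2\,\mathbb E(\mu^+-X)^2+\nu\,\mathbb E\frac{\psi^2}\lambda,\qquad v=\nu\,\frac{\mathbb E[1/(P+\lambda)]}{\mathbb E[\lambda/(P+\lambda)]}.
$$
By Lemma 1,
$$
Q(1/\sigma)\le\mathbb E(m-X)^2\le16\,\mathbb E\,\mathrm e^{-X\mu/v}=16\,\mathrm e^{-1/v+\sigma^2/(2v^2)}. \tag{16}
$$

At the first iteration $P=O(\nu)$, so $\sigma^2$ and $v$ both equal $(1+o(1))\,\nu\,\mathbb E\lambda^{-1}$. The MSE is then exponentially small in $1/\nu$. So is $\bar v$, since Stein's lemma gives $\bar v\le(v/\sigma)(\mathbb E(m-X)^2)^{1/2}$. It follows that the next $P$ tends to infinity. Also
$$
\mu^+=\frac{m-\mu\bar v/v}{1-\bar v/v}
$$
has exponentially small mean squared error. Hence the next $\sigma^2$ and $v$ both equal $(1+o(1))\nu/\alpha$. The argument repeats at each later iteration, and (16) gives efficiency $1$.

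(b) Let $g$ and $g'$ be the SNRs of $r$ and $r'$. In both steps their noises are uncorrelated. So the best linear estimate of $X$ from $(r,r')$ has error $1/(1+g+g')$.

In the linear step, $\lambda=0$ with probability at least $1-\alpha$. On that event the estimate is a multiple of $r'$. Hence
$$
\frac1{1+g+g'}\ge\frac{1-\alpha}{1+g'},\qquad\text{that is,}\qquad g\le\frac{\alpha(1+g')}{1-\alpha}.
$$
In the denoising step the estimate is a function of $r$. Hence $1+g'\le1/\mathsf{mmse}(g)-g$, where $\mathsf{mmse}$ is the minimum error for BPSK in Gaussian noise. This bound is nondecreasing in $g$, because $\mathsf{mmse}'=-\mathbb E[\operatorname{Var}(X|r)^2]\le-\mathsf{mmse}^2$ [16].

Since $\operatorname{sech}t\ge \mathrm e^{-t^2/2}$,
$$
\mathsf{mmse}(1)=\mathrm e^{-1/2}\,\mathbb E\operatorname{sech}\xi\ge(2\mathrm e)^{-1/2}>0.42\ge\alpha .
$$
Starting from $g'=0$, the two bounds preserve $1+g'\le1/\mathsf{mmse}(1)-1$ and $g\le1$. The predicted MSE is therefore at least $\mathsf{mmse}(1)$. ∎

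## V. A Trellis Detector

### A. The Proposed Algorithm

The detector treats $\boldsymbol W$ by linear operations and $\boldsymbol R$ by sequence detection. This division of work appears in [7]. Our iteration is a projected gradient method with a Viterbi projection, as in [17], [18], started from least squares.

For a tolerance $\tau>0$, choose $K$ with $\|\boldsymbol R-\boldsymbol R_K\|\le2\tau$ for all $N$. Let $\mathsf V(\boldsymbol z)$ minimize $\boldsymbol x^{\mathsf T}\boldsymbol R_K\boldsymbol x-2\boldsymbol x^{\mathsf T}\boldsymbol R^{1/2}\boldsymbol z$ over $\{\pm1\}^N$. Given $\boldsymbol R^{1/2}\boldsymbol z$, the Viterbi algorithm finds it in $O(K2^KN)$ operations [19], [20]. It minimizes $\|\boldsymbol z-\boldsymbol R^{1/2}\boldsymbol x\|^2$ up to an additive $4\tau N$.

**Algorithm 1.** The parameters are $\lambda_0$, $\tau$ and the number of iterations.

1. Let $\mathcal U$ be spanned by the eigenvectors of $\boldsymbol R$ with eigenvalue at least $\lambda_0$.
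2. Let $\tilde{\boldsymbol x}$ minimize $\|\boldsymbol y-\boldsymbol H\boldsymbol x\|$ over $\mathcal U$. Set $\boldsymbol x^1=\mathsf V(\boldsymbol R^{1/2}\tilde{\boldsymbol x})$.
3. Iterate $\boldsymbol x^{t+1}=\mathsf V\big(\boldsymbol R^{1/2}\boldsymbol x^t+\boldsymbol W^{\mathsf T}(\boldsymbol y-\boldsymbol H\boldsymbol x^t)/\alpha\big)$.

Step 1 depends only on $\boldsymbol R$ and is done once, offline. Step 3 needs only the vector $\boldsymbol R\boldsymbol x^t+\boldsymbol H^{\mathsf T}(\boldsymbol y-\boldsymbol H\boldsymbol x^t)/\alpha$.

The performance is governed by the number of error patterns of small energy. Define
$$
\mathcal E(\theta)=\{\boldsymbol e\in\{0,\pm1\}^N:\|\boldsymbol e\|_R^2\le\theta N\},\qquad s(\theta)=\limsup_N\tfrac1N\log|\mathcal E(\theta)| .
$$

**Proposition 3.** Let $0<\nu\le\lambda_0$. Let $f$ be the fraction of $[-\pi,\pi]$ on which $S\ge\lambda_0$, and assume $f<\alpha$. Put
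$$
B=\frac{\sqrt\alpha}{\sqrt\alpha-\sqrt f},\qquad \theta_1=400B^2(1+1/\alpha)^2\lambda_0 .
$$
Suppose that $\delta\in(0,1/5)$ and $\theta_*\in(0,\theta_1]$ satisfy
$$
16\,s(\theta_1)<\alpha\delta^2,\qquad 2\nu\,s(\theta)\le\alpha(1-5\delta)^2\theta\quad\text{for all }\theta\in[\theta_*,\theta_1]. \tag{17}
$$
Then Algorithm 1, with parameters independent of $N$, achieves $\limsup_N\mathsf{MSE}\le6s(\theta_*)$ in $O(N^2)$ operations after Step 1.

*Proof.* Take $\tau=\min\{\lambda_0,\delta\theta_*\}$. Put $\boldsymbol z_0=\boldsymbol R^{1/2}\boldsymbol x_0$, $\boldsymbol e^t=(\boldsymbol x_0-\boldsymbol x^t)/2$ and $\theta_0=16B^2\lambda_0$. All bounds below hold with high probability.

**(S1) The start.** Szegő's theorem gives $\dim\mathcal U\le(f+o(1))N$. By (20) in Appendix A, the least singular value of $\boldsymbol W$ on $\mathcal U$ is at least $\sqrt\alpha-\sqrt f-o(1)$.

The component $\boldsymbol z_\perp$ of $\boldsymbol z_0$ orthogonal to $\mathcal U$ has squared norm at most $\lambda_0N$. So $\|\boldsymbol W\boldsymbol z_\perp+\boldsymbol w\|^2\le(2\alpha\lambda_0+o(1))N$, and
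$$
\|\boldsymbol R^{1/2}\tilde{\boldsymbol x}-\boldsymbol z_0\|\le(1+\sqrt2B+o(1))\sqrt{\lambda_0N}.
$$
The least-squares problem has bounded condition number. A bounded number of gradient steps therefore reaches error $3B\sqrt{\lambda_0N}$, and we use that approximation for $\tilde{\boldsymbol x}$. Near-optimality of $\mathsf V$ gives $\|\boldsymbol e^1\|_R\le3B\sqrt{\lambda_0N}+\sqrt{\tau N}$, so $\boldsymbol e^1\in\mathcal E(\theta_0)$. If $\theta_*\ge\theta_0$, stop and go to (S4).

**(S2) Two uniform bounds.** For fixed unit vectors $\boldsymbol u,\boldsymbol u'$, polarization and the chi-square tail bound give
$$
\Pr\big(|\boldsymbol u^{\mathsf T}(\boldsymbol W^{\mathsf T}\boldsymbol W/\alpha-\boldsymbol I)\boldsymbol u'|>\delta\big)\le4\mathrm e^{-M\delta^2/8}.
$$
By the first condition in (17) and a union bound, all $\boldsymbol e,\boldsymbol e'\in\mathcal E(\theta_1)$ satisfy
$$
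|\boldsymbol e^{\mathsf T}(\boldsymbol A/\alpha-\boldsymbol R)\boldsymbol e'|\le\delta\|\boldsymbol e\|_R\|\boldsymbol e'\|_R . \tag{18}
$$

Given $\boldsymbol w$, the variable $\boldsymbol w^{\mathsf T}\boldsymbol H\boldsymbol e/\alpha$ is Gaussian with variance $(\nu/\alpha+o(1))\|\boldsymbol e\|_R^2$. Its maximum modulus over $\mathcal E(\theta)$ is thus at most $N\sqrt{2\nu\theta s(\theta)/\alpha}+o(N)$. Apply this on a fine finite grid of $[\theta_*,\theta_1]$. The second condition in (17) then gives, for all $\boldsymbol e\in\mathcal E(\theta_1)$,
$$
|\boldsymbol w^{\mathsf T}\boldsymbol H\boldsymbol e|/\alpha\le(1-4\delta)\max\{\|\boldsymbol e\|_R^2,\,\theta_*N\}. \tag{19}
$$

**(S3) Contraction.** The argument of $\mathsf V$ in Step 3 is $\boldsymbol z_0+\boldsymbol g^t$, where
$$
\boldsymbol g^t=2(\boldsymbol W^{\mathsf T}\boldsymbol W/\alpha-\boldsymbol I)\boldsymbol R^{1/2}\boldsymbol e^t+\boldsymbol W^{\mathsf T}\boldsymbol w/\alpha .
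$$
Comparing $\boldsymbol x^{t+1}$ with $\boldsymbol x_0$ in the minimization gives
$$
\|\boldsymbol e^{t+1}\|_R^2\le-(\boldsymbol g^t)^{\mathsf T}\boldsymbol R^{1/2}\boldsymbol e^{t+1}+\tau N .
$$

Let $a_t=\max\{\|\boldsymbol e^t\|_R^2/N,\theta_*\}$, and suppose $a_t\le\theta_0$. We have $\|\boldsymbol W^{\mathsf T}\boldsymbol W/\alpha-\boldsymbol I\|\le2(1+1/\alpha)$ and $\|\boldsymbol W^{\mathsf T}\boldsymbol w/\alpha\|^2=(\nu/\alpha+o(1))N$. Hence
$$
\|\boldsymbol e^{t+1}\|_R\le\|\boldsymbol g^t\|+\sqrt{\tau N}\le5(1+1/\alpha)\sqrt{\theta_0N}=\sqrt{\theta_1N}.
$$
So (18) and (19) apply, and they yield
$$
\|\boldsymbol e^{t+1}\|_R^2/N\le2\delta\sqrt{a_ta_{t+1}}+(1-3\delta)a_{t+1}.
$$
Thus either $a_{t+1}=\theta_*$ or $a_{t+1}\le\frac49a_t$. After a bounded number of iterations, $\boldsymbol e^t\in\mathcal E(\theta_*)$.

**(S4) From energy to errors.** A pattern $\boldsymbol e$ can occur only if $e_i\in\{0,x_{0,i}\}$ for every $i$. For a pattern with $k$ nonzero entries this has probability $2^{-k}$. By a union bound, every such pattern in $\mathcal E(\theta_*)$ has $k\le(s(\theta_*)/\log2+o(1))N$. Each error costs $4$, and $4/\log2<6$. ∎

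### B. The Exponential Model

**Proposition 4.** In the exponential model with $\alpha>1$, no detector has efficiency above $\eta_*$, and Algorithm 1 attains $\eta_*$.

*Proof.* The converse is the classical genie argument [12], [19]. Reveal all symbols except $x_{0,i}$. Alternatively, reveal the product $x_{0,i}x_{0,i+1}$ and all symbols except these two. By (H2), the sign of $x_{0,i}$ is then still wrong with probability at least $\frac12Q(\sqrt{\alpha\eta_*/\nu})-o(1)$ in one of the two cases.

For achievability, we first check that every nonzero $\boldsymbol e\in\{0,\pm1\}^N$ has $\|\boldsymbol e\|_R^2\ge\eta_*$. This quantity is the variance of $\sum_ie_iZ_i$ for a Gauss–Markov chain $Z$ with covariance $\boldsymbol R$. A single nonzero entry gives $1$, and two adjacent ones give at least $2(1-\rho)$. In all other cases, condition on the variables strictly between the first and last nonzero entries. The remaining variance is $2(1-\rho^2)\ge\eta_*$.

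Since $\boldsymbol R\succeq\frac{1-\rho}{1+\rho}\boldsymbol I$, a pattern in $\mathcal E(\theta)$ has at most $C\theta N$ nonzero entries. Split it into clusters at gaps longer than a fixed $J$. The cross terms between clusters total at most $C\rho^J\theta N$. So there are at most $(1+C\rho^J)\theta N/\eta_*$ clusters.

The pattern is determined by the starting positions of its clusters and by one of $2J+2$ labels for each nonzero entry. The label records the sign, and either the next gap or the end of the cluster. Letting $\theta\to0$ and then $J\to\infty$ gives
$$
s(\theta)\le(1+o(1))\,\frac{\theta}{\eta_*}\log\frac1\theta .
$$

Apply Proposition 3 with $\lambda_0=\nu$. For small $\nu$ we have $\mathcal U=\mathbb R^N$, so Step 1 is not needed, and $f=1$, $\theta_1=O(\nu)$. For any fixed $\delta$, condition (17) holds for small $\nu$ with
$$
\theta_*=\exp\big(-\alpha\eta_*(1-5\delta)^3/(2\nu)\big).
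$$
Letting $\delta\to0$ slowly as $\nu\to0$ completes the proof. ∎

### C. Recovery at Arbitrarily Small Sampling Ratios

Now let $\alpha$ be small. The least-squares step sees only a narrow band of frequencies, and long patterns such as $+1,-1,+1,\dots$ are almost invisible there. Lemma 2 in Appendix B shows that such patterns are too few to matter.

**Proposition 5.** There is an absolute constant $C_0$ with the following property. Let $a,\alpha\in(0,1]$, suppose $S\ge S_0>0$ on $[-a,a]$, and put $\lambda_0=S_0\mathrm e^{-C_0/a}$. Suppose that $S\ge\lambda_0$ on at most a fraction $\alpha/4$ of $[-\pi,\pi]$. Then, for $0<\nu\le\lambda_0$, Algorithm 1 achieves
$$
\limsup_N\mathsf{MSE}\le\exp\big(-\lambda_0/(a\nu)\big).
$$

*Proof.* The hypotheses give $a/\pi\le f\le\alpha/4$. So $\alpha\ge a$, $B\le2$, and $400\lambda_0/\alpha^2\le\theta_1\le6400\lambda_0/a^2$.

Lemma 2 gives $s(\theta)\le\Phi\theta\log(9/(\Phi\theta))$ for $\Phi\theta\le1$, where $\Phi=\mathrm e^{C_1/a}/S_0$. Take $\delta=1/10$ and $Y=\alpha/(8\Phi\nu)$. Since $\Phi\lambda_0=\mathrm e^{-(C_0-C_1)/a}$, a large enough $C_0$ ensures
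$$
\Phi\theta_1\le1,\qquad16\,s(\theta_1)<\alpha\delta^2,\qquad Y\ge20\lambda_0/(a\nu)\ge20 .
$$

Let $\theta_*=9\mathrm e^{-Y}/\Phi$. Then $\theta_*\le9/(\Phi Y)=72\nu/\alpha\le\theta_1$. For $\theta\in[\theta_*,\theta_1]$ we have $2\nu s(\theta)\le2\nu\Phi\theta Y=\alpha\theta/4$, so (17) holds. Proposition 3 bounds the MSE by $54Y\mathrm e^{-Y}\le \mathrm e^{-Y/2}$. ∎

**Corollary 1.** There are absolute constants $c,C,\ell_0>0$ with the following properties. Let $R_{ij}=\exp(-(i-j)^2/\ell^2)$ with $\ell\ge\ell_0$, let $\alpha\le1$, and put $\nu_\ell=\exp(-C\ell^{2/3})$.

(a) If $\alpha\ge C\ell^{-2/3}$ and $0<\nu\le\nu_\ell$, then Algorithm 1 achieves $\limsup_N\mathsf{MSE}\le\exp(-\ell^{2/3}\nu_\ell/\nu)$.

(b) If any detector achieves $\liminf_N\mathsf{MSE}\le0.1$, then $\nu\le\exp(-c\ell^{2/3})$ and $\alpha\ge c/\log(1+1/\nu)$.

Thus, at $\nu=\nu_\ell$ and $\alpha=C\ell^{-2/3}$, neither $\log(1/\nu)$ nor $\alpha$ can be reduced by more than a constant factor. At this ratio and for large $\ell$, the SE predicts an MSE above $0.42$ however small the noise is.

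*Proof.* Poisson summation gives $S(\omega)=\sqrt\pi\,\ell\sum_k\mathrm e^{-\ell^2(\omega+2\pi k)^2/4}$. Hence
$$
\mathrm e^{-\ell^2\omega^2/4}\le S(\omega)\le6\ell\,\mathrm e^{-\ell^2\omega^2/4}\qquad(|\omega|\le\pi).
$$

For (a), take $a=\ell^{-2/3}$ and $S_0=\exp(-\ell^{2/3}/4)$. Then $\lambda_0=\exp(-(C_0+\frac14)\ell^{2/3})$, and $S\ge\lambda_0$ forces $|\omega|=O(\ell^{-2/3})$. Proposition 5 applies when $C$ is large.

For (b), the signs of the output have error rate at most $0.1+o(1)$ along a subsequence. Fano's inequality then gives $I(\boldsymbol x_0;\boldsymbol y|\boldsymbol H)\ge N/3$. The Gaussian bound on mutual information and Jensen's inequality give
$$
I(\boldsymbol x_0;\boldsymbol y|\boldsymbol H)\le\tfrac12\min\big\{M\log(1+1/\nu),\ \log\det(\boldsymbol I+\alpha\boldsymbol R/\nu)\big\}.
$$
The first term yields the bound on $\alpha$. Put $\Lambda=\log(6\ell/\min\{\nu,1\})$. By Szegő's theorem, the second term divided by $N$ is asymptotically at most
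$$
\frac1{2\pi}\int\log\big(1+\mathrm e^{\Lambda-\ell^2\omega^2/4}\big)\,\mathsf d\omega=O(\Lambda^{3/2}/\ell).
$$
So $\Lambda$ is at least a constant times $\ell^{2/3}$, which yields the bound on $\nu$. ∎

## VI. Conclusion

On Kronecker channels, the spectral SE can err in either direction. It is too optimistic at high SNR: for $\alpha>1$ and $\rho>1/2$, the SE, the best detector and VASP have three different efficiencies, $1>2(1-\rho)>\eta_{\mathsf z}$. It is too pessimistic, by an unbounded factor, about the number of measurements that efficient detection needs under smooth correlation.

The scope of these results is limited in three ways.

(a) Proposition 1 concerns the undamped algorithm with the clipping (5) and fixed $T$, in the limit $N\to\infty$ followed by $\nu\to0$. It does not cover damping or a mismatched noise variance, and it does not contradict the finite-size plots in [5]. For $\rho<1/2$ we have bounds but not the exact efficiency.

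(b) Corollary 1 compares Algorithm 1 with the SE and with the Shannon limit. We do not determine how VASP itself behaves on those channels.

(c) The cost of Algorithm 1 is quadratic in $N$, but its constant depends on $\alpha$, $\boldsymbol R$ and $\nu$ and can be very large.

## Appendix A: Facts on the Measurement Matrix

If $\boldsymbol G$ is $M\times k$ with i.i.d. standard Gaussian entries and $k\le M$, then [21]
$$
\Pr\big(\text{all singular values of }\boldsymbol G\text{ lie within }\sqrt k+t\text{ of }\sqrt M\big)\ge1-2\mathrm e^{-t^2/2}. \tag{20}
$$
In the exponential model with $\alpha>1$, the following hold with high probability.

**(H1)** $c\boldsymbol I\preceq\boldsymbol A\preceq C\boldsymbol I$. This follows from (20) and $\frac{1-\rho}{1+\rho}\le S\le\frac{1+\rho}{1-\rho}$.

**(H2)** All entries of $\boldsymbol A-\alpha\boldsymbol R$ and of $\boldsymbol A^{-1}-\boldsymbol R^{-1}/(\alpha-1)$ are uniformly $o(1)$. Indeed, for a fixed vector $\boldsymbol u$ the Wishart law gives
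$$
\boldsymbol u^{\mathsf T}\boldsymbol A\boldsymbol u\sim\boldsymbol u^{\mathsf T}\boldsymbol R\boldsymbol u\,\frac{\chi_M^2}{N},\qquad \boldsymbol u^{\mathsf T}\boldsymbol A^{-1}\boldsymbol u\sim\boldsymbol u^{\mathsf T}\boldsymbol R^{-1}\boldsymbol u\,\frac{N}{\chi^2_{M-N+1}} .
$$
Apply chi-square tail bounds to the $O(N^2)$ vectors $\boldsymbol\iota_i\pm\boldsymbol\iota_j$, and polarize.

**(H3)** For each fixed small $\epsilon>0$, every submatrix of $\boldsymbol A-\alpha\boldsymbol R$ with at most $\lceil\epsilon N\rceil$ rows and columns has norm at most $C\sqrt{\epsilon\log(1/\epsilon)}$. To see this, let $I$ be the union of the row and column sets. Then $\boldsymbol A_{II}$ has the law of $\boldsymbol R_{II}^{1/2}\boldsymbol G^{\mathsf T}\boldsymbol G\boldsymbol R_{II}^{1/2}/N$. Use (20) with $t=C\sqrt{N\epsilon\log(1/\epsilon)}$ and a union bound over $I$.

## Appendix B: A Counting Lemma

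We use a theorem of Borwein and Erdélyi [22]. If a polynomial has constant coefficient $1$ and all coefficients of modulus at most $4$, then its maximum modulus on any arc of the unit circle of length $a$ is at least $\mathrm e^{-C/a}$, with $C$ absolute. The balance between this bound and a Gaussian decay, which produces $\ell^{2/3}$ in Corollary 1, is the one used for trace reconstruction in [23], [24].

**Lemma 2.** There is an absolute constant $C_1$ with the following property. Suppose $S\ge S_0>0$ on $[-a,a]$, where $0<a\le1$, and put $\Phi=\mathrm e^{C_1/a}/S_0$. Then $s(\theta)\le\Phi\theta\log(9/(\Phi\theta))$ whenever $0<\Phi\theta\le1$.

*Proof.* We build a decision-feedback filter that uses only the band $[-a,a]$. First, every polynomial $q(z)=\sum_{k\ge0}q_kz^k$ satisfies
$$
|q_0|\le\tfrac14\max_k|q_k|+\mathrm e^{C/a}\,\frac1{2\pi}\int_{-a}^a|q(\mathrm e^{\mathsf j\omega})|\,\mathsf d\omega . \tag{21}
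$$
It suffices to check this when $q_0=1$ and $\max_k|q_k|\le4$. The averaged polynomial $a^{-1}\int_{-a/2}^{a/2}q(z\mathrm e^{\mathsf j\phi})\,\mathsf d\phi$ has the same two properties. On the arc $|\omega|\le a/2$, its modulus is at most $a^{-1}\int_{-a}^a|q(\mathrm e^{\mathsf j\omega})|\,\mathsf d\omega$. The theorem of [22] gives (21), after enlarging $C$.

By the Hahn–Banach theorem, the functional $q\mapsto q_0$ is a sum of two functionals, bounded by the two terms on the right of (21). The first is given by a sequence of $\ell^1$ norm at most $1/4$. The second is given by a function $g$ on $[-a,a]$ with $|g|\le \mathrm e^{C/a}$. For $k\in\mathbb Z$, put $g_k=\frac1{2\pi}\int_{-a}^ag(\omega)\mathrm e^{\mathsf jk\omega}\,\mathsf d\omega$. Then
$$
|g_0-1|+\sum_{k\ge1}|g_k|\le\tfrac14 . \tag{22}
$$

Take $\boldsymbol e\in\mathcal E(\theta)$, extended by zeros, and put $t_i=\sum_{k\in\mathbb Z}g_ke_{i+k}$. By Parseval's identity,
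$$
\sum_i|t_i|^2\le \mathrm e^{2C/a}\,\|\boldsymbol e\|_R^2/S_0 .
$$
So the set $I=\{i\in[1,N]:|t_i|\ge1/4\}$ has at most $\Phi\theta N$ elements, for a suitable $C_1$.

For $i\notin I$, (22) shows that $e_i$ is the unique integer at distance less than $1/2$ from $-\sum_{k<0}g_ke_{i+k}$. This number depends only on earlier entries. Hence $\boldsymbol e$ is determined by $I$ and its values on $I$. With $n=\Phi\theta N$, there are at most
$$
\sum_{k\le n}\binom Nk3^k\le(9N/n)^{n}
$$
possibilities. ∎

## References

[1] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, 2009.

[2] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[3] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[4] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

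[5] Q. Chen, H. Zhang, and H. Zhu, "Vector approximate survey propagation," arXiv:2311.05111.

[6] Q. Chen, H. Zhang, and H. Zhu, "K-step vector approximate survey propagation," arXiv:2410.20902.

[7] A. Hatabu, K. Takeda, and Y. Kabashima, "Statistical mechanical analysis of the Kronecker channel model for MIMO wireless communication," arXiv:0909.3382.

[8] J. Céspedes, P. M. Olmos, M. Sánchez-Fernández, and F. Perez-Cruz, "Expectation propagation detection for high-order high-dimensional MIMO systems," *IEEE Trans. Commun.*, 2014.

[9] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," arXiv:1801.05411.

[10] F. Xiao and D. T. M. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531.

[11] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405.

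[12] S. Verdú, *Multiuser Detection*. Cambridge Univ. Press, 1998.

[13] G. Caire, R. R. Müller, and T. Tanaka, "Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation," *IEEE Trans. Inf. Theory*, 2004.

[14] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[15] L. K. Rasmussen and I. J. Oppermann, "Ping-pong effects in linear parallel interference cancellation for CDMA," *IEEE Trans. Wireless Commun.*, 2003.

[16] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[17] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[18] S. Jalali and A. Maleki, "New approach to Bayesian high-dimensional linear regression," *Information and Inference*, 2018.

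[19] G. D. Forney, "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, 1972.

[20] G. Ungerboeck, "Adaptive maximum-likelihood receiver for carrier-modulated data-transmission systems," *IEEE Trans. Commun.*, 1974.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, 1997.

[23] A. De, R. O'Donnell, and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," in *Proc. STOC*, 2017.

[24] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. STOC*, 2017.
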